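\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hn}{\mathcal{H}^{N-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Uniqueness of minimal flows]{Uniqueness of minimal flows with integrable divergences under Sobolev capacity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider vector measures $\mu$ on a bounded Lipschitz domain that have a prescribed integrable divergence, have zero normal trace on an arbitrary part of the boundary, and satisfy $|\mu|\le\alpha$. The bound $\alpha$ has a $W^{1,1}$ density, bounded above and away from zero. For a finite convex $h\ge0$ vanishing only at the origin, we prove that $\int h(\mathrm{d}\mu/\mathrm{d}\alpha)\dd\alpha$ has at most one minimizer for all such data if and only if $h$ is affine on no triangle in the unit ball. For radial $h$, a positive $C^{1,1}$ weight is allowed. For the Euclidean norm, the density may also be piecewise Lipschitz on a mesh. Under these assumptions the capacity constrained sandpile problem of Chisholm and Rautenberg has exactly one solution. The characterization also holds for integrable flows with no capacity bound and no boundary condition, and this gives uniqueness of optimal conductivities.
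\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper addresses two related questions: (i) whether a minimal flow problem with a bound on the total variation determines its flow, and (ii) for which convex costs this is the case.

The first question comes from the work of Chisholm and Rautenberg \cite{CR}. Dualizing a time step of Prigozhin's sandpile model and adding a structural bound $\alpha$, they arrive at
\begin{equation}\label{P}\tag{$\mathbb{P}$}
\min_\mu\ \mathcal J(\mu):=\frac1p\int_\Omega|\div\mu-f|^p\dd x+\int_\Omega\beta\dd|\mu|
\quad\text{s.t.}\quad \mu\in \mathrm M^p_\Gamma(\Omega;\div),\quad|\mu|\le\alpha .
\end{equation}
Here $1<p<\infty$, and $\mathrm M^p_\Gamma(\Omega;\div)$ consists of the vector measures with divergence in $L^p$ and no flux through $\Gamma\subset\partial\Omega$. They prove that solutions exist, and that a subsequence of solutions converges under suitable perturbations of $\alpha$. Strict convexity determines $\div\mu$; compare \cite[Lemma 3.2]{CR2}. It does not determine $\mu$, which is the flux of material.

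The second question concerns the general form of Beckmann's problem \cite{Be}:
\begin{equation}\label{B}\tag{$\mathbb{B}$}
\min_z\ \mathcal E(z):=\int_\Omega\beta\,h(z)\dd\alpha
\quad\text{s.t.}\quad z\alpha\in \mathrm M^1_\Gamma(\Omega;\div),\quad\div(z\alpha)=g,\quad z\in Z\ \ \alpha\text{-a.e.}
\end{equation}
The cost $h:\R^N\to[0,\infty)$ is convex and vanishes exactly at $0$. If $Z$ is the closed unit ball, the last constraint reads $|\mu|\le\alpha$ for $\mu=z\alpha$.

Our main result is the following. Let $\Omega$ be bounded and Lipschitz, let $Z$ be the unit ball, and let $\alpha=a\mathcal L^N$ with $a\in W^{1,1}(\Omega)$ bounded above and away from zero. \emph{If $\beta$ is a positive constant and $h$ is affine on no triangle in $Z$, then \eqref{B} has at most one solution, for every $\Gamma$ and every $g\in L^1(\Omega)$} (Theorem \ref{main}). No constraint qualification is required. The condition on $h$ is also necessary (Theorem \ref{converse}). It holds for all strictly convex norms and all radial costs, and for radial costs we allow any positive $\beta\in C^{1,1}$. The same statements hold for $Z=\R^N$ if $\Gamma=\emptyset$ and $a$ is Lipschitz. For $h=|\cdot|$ we also treat positive densities that jump across the faces of a mesh (Theorem \ref{mesh}).

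Uniqueness is immediate for the strictly convex costs used in congested transport \cite{BCS,BP}. The closest earlier results concern $h=|\cdot|$ with no bound, where uniqueness of the transport density is due to Ambrosio \cite{Am} and to Feldman and McCann \cite{FM}. For the corresponding analysis with strictly convex norms, see Caravenna \cite{Ca}. These works use the transport rays of a Lipschitz potential. An active bound removes that structure: flow lines bend, and the dual problem may have a discontinuous solution or none. Korman and McCann \cite{KM} prove uniqueness when the transport plan, rather than the flux, is bounded. Planar uniqueness theorems for non-strictly convex functionals of a gradient are given in \cite{LM,Ll}. To our knowledge, uniqueness for \eqref{P} was not known even for constant $a$ and $\beta$.

Several tools are borrowed. The use of translations together with duality is in the spirit of \cite{BCS,Sa}. Lifting a field to a measure on positions and directions follows the kinetic approach of \cite{JP}, passing to its absolute value is a renormalization in the sense of \cite{DL}, and the blow-up at the boundary is modeled on \cite{Va}. The main new step is a chain rule for the \emph{difference} of two minimizers (Proposition \ref{chain}), which needs no differentiability of the flows.

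Section \ref{sec:not} fixes the assumptions. Section \ref{sec:pot} constructs a substitute for the gradient of a dual solution. Section \ref{sec:uniq} contains the uniqueness theorems and the counterexamples, and Section \ref{sec:app} applies them to \eqref{P} and to optimal conductivities.

\subsection{Formal motivation}
Let $a=\beta=1$, and suppose that two minimizers $z^0,z^1$ and a dual solution $u$ are smooth. Monotonicity of subdifferentials gives
\[
\big(z^i(x')-z^{i'}(x)\big)\cdot\big(\nabla u(x')-\nabla u(x)\big)\ge0,\qquad i,i'\in\{0,1\}.
\]
Letting $x'\to x$ from opposite directions, we find $(z^1-z^0)\cdot\nabla\partial_lu=0$ for every $l$. Thus $\nabla u$ is constant along the integral curves of $z^1-z^0$. If the flat pieces of $h$ are segments, then $\nabla u$ determines the direction of $z^1-z^0$, so these curves are straight. As $z^1-z^0$ is divergence free, they run from boundary to boundary. It then remains to show that they can neither end on $\Gamma$ nor join two points of the open part of the boundary.

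\section{Notation and Preliminaries}\label{sec:not}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is bounded and open with Lipschitz boundary, $\Gamma\subset\partial\Omega$ is arbitrary, and
\[
U:=\R^N\setminus\overline{\partial\Omega\setminus\Gamma}.
\]
We write $\Sp$ for the unit sphere and $\mathbf e_1,\dots,\mathbf e_N$ for the coordinate vectors. Flows and sources are extended by zero outside $\Omega$. Triangles are always non-degenerate.

As in \cite{CR}, a finite vector measure $\mu$ on $\Omega$ belongs to $\mathrm M^p_\Gamma(\Omega;\div)$ if $\div\mu\in L^p(\Omega)$ and
\begin{equation}\label{bc}
\int_\Omega\nabla\phi\cdot\mathrm{d}\mu+\int_\Omega\phi\div\mu\dd x=0
\end{equation}
for all $\phi\in C^1(\Omega)\cap C(\overline\Omega)$ with bounded gradient that vanish on $\overline{\partial\Omega\setminus\Gamma}$. For $\Gamma=\emptyset$ no boundary condition is imposed. If $\mu\in L^1(\Omega)^N$, it is equivalent to require \eqref{bc} for $\phi\in C_c^\infty(U)$. Indeed, a test function of the first kind has a compactly supported Lipschitz extension $\phi$, and one can mollify $\operatorname{sign}(\phi)(|\phi|-\delta)_+$ and let $\delta\to0$.

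We assume that $h:\R^N\to[0,\infty)$ is convex and vanishes exactly at $0$, that $\beta\in C^{1,1}(\R^N)$ with $\inf\beta>0$, and that $\alpha=a\mathcal L^N$ with $a>0$ and $a,1/a\in L^\infty(\Omega)$. Solutions of \eqref{B} are required to have finite cost. We consider a constrained and a free setting:
\begin{itemize}
\item[(C)] $Z$ is the closed unit ball and $a\in W^{1,1}(\Omega)$.
\item[(F)] $Z=\R^N$, $a$ is Lipschitz, and $\Gamma=\emptyset$.
\end{itemize}
In both, every admissible $z$ satisfies
\begin{equation}\label{divz}
\div z=(g-z\cdot\nabla a)/a\in L^1(\Omega),
\end{equation}
as one sees by mollifying $1/a$. On the cost we impose one of the following.
\begin{itemize}
\item[(H1)] $\beta$ is constant and $h$ is affine on no triangle in $Z$.
\item[(H2)] $h(y)$ depends only on $|y|$.
\end{itemize}

For $\zeta\in\R^N$ define the \emph{face}
\[
F(\zeta):=\{y\in Z:\zeta\in\partial h(y)\}.
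\]
It is convex, $h$ is affine on it, and $F(0)=\{0\}$. Under (H1), each face lies in a line. Under (H2), $F(\zeta)\subset[0,\infty)\zeta$, because $y\in F(\zeta)$ maximizes $\zeta\cdot y'$ on the sphere $|y'|=|y|$. Where $F(\zeta)$ has more than one point, its unoriented direction is a Borel function of $\zeta$. Indeed, the set of triples $(\zeta,y,y')$ with $y\ne y'$ in $F(\zeta)$ is $\sigma$-compact, and hence so is the graph of this function.

We use three standard facts.
\begin{enumerate}
\item A function $v\in BV_{\rm loc}(\Omega)$ is approximately differentiable a.e., and $j(v(x+\mathbf e_l/j)-v(x))$ tends to the $l$th component of its approximate gradient for a.e.\ $x$ as $j\to\infty$ \cite[Theorems 3.83 and 3.107]{AFP}.
\item A bounded field $V$ on $\Omega$ with bounded divergence has a normal trace $\tr V\in L^\infty(\partial\Omega)$, with $\int_\Omega\div(\eta V)\dd x=\int_{\partial\Omega}\eta\tr V\dd\Hn$ for $\eta\in C^1(\R^N)$ \cite{An,CF}.
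\item If $v\in L^1(\R^N)$, then $r^{1-N}\int_{B_r(x)}|v|\to0$ as $r\to0$ for $\Hn$-a.e.\ $x$ \cite[Section 2.4.3]{EG}.
\end{enumerate}

\begin{definition}
Let $O\subset\R^N$ be open. A finite signed measure $\chi$ on $\R^N\times\Sp$ is \emph{stationary in} $O$ if $\int\mathcal X\varphi\dd\chi=0$ for all $\varphi\in C^1_c(O\times\Sp)$, where
\[
\mathcal X\varphi(x,e):=e\cdot\nabla_x\varphi+\nabla\log\beta(x)\cdot\nabla_e\varphi
\]
and $\nabla_e$ is the gradient on the sphere.
\end{definition}

By density, it suffices to test with products $\eta(x)\psi(e)$, where $\eta\in C^1_c(O)$ and $\psi$ is a polynomial.

\begin{lemma}\label{abs}
If $\chi$ is stationary in $O$, then so is $|\chi|$.
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of the locally Lipschitz vector field $\mathcal X$ on $\R^N\times\Sp$. Let $\Phi^\varepsilon_t$ be the flow of the field $\mathcal X^\varepsilon$ obtained by mollifying $\log\beta$. Fix an open $O'\Subset O$. For $|t|<\operatorname{dist}(O',\R^N\setminus O)$ and $\varphi\in C_c^1(O'\times\Sp)$,
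\[
\frac{\mathrm d}{\mathrm dt}\int\varphi\circ\Phi^\varepsilon_t\dd\chi=\int(\mathcal X^\varepsilon-\mathcal X)(\varphi\circ\Phi_t^\varepsilon)\dd\chi .
\]
The functions $\varphi\circ\Phi^\varepsilon_t$ are equi-Lipschitz for bounded $t$, so the right side tends to zero with $\varepsilon$. Hence $(\Phi_t)_\#\chi=\chi$ on $O'\times\Sp$. Since $\Phi_t$ is a homeomorphism, the same holds for $|\chi|$. Differentiation at $t=0$ gives the claim.
\end{proof}

\section{Potentials for Pairs of Minimal Flows}\label{sec:pot}

Assume (C) or (F), and let $z^0,z^1$ solve \eqref{B} for the same $g\in L^1(\Omega)$. Set
\[
z:=\tfrac12(z^0+z^1),\qquad w:=z^1-z^0,\qquad\kappa:=h(z^1)-h(z^0),\qquad E:=\{w\ne0\}.
\]
Our goal is to show that $|E|=0$. Since $z$ is admissible, minimality and convexity give
\begin{equation}\label{mid}
h(z)=\tfrac12\big(h(z^0)+h(z^1)\big)\quad\text{a.e.}
\end{equation}
On $E$ the values of $z$ lie in the interior of $Z$, because in case (C) we have $|z|^2\le1-|w|^2/4$.

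We begin with smooth approximate solutions of the dual problem. Define the increasing sequence of integrable functions
\[
R_k(x):=k+\sum_{i=0,1}\Big(|z^i(x)|+\sum_{j=1}^k\sum_{l=1}^N\sum_\pm|z^i(x\pm\mathbf e_l/j)|\Big).
\]
The restriction $|y|\le R_k(x)$ below matters only in case (F).

\begin{lemma}\label{dual}
There are $u_k\in C_c^\infty(U)$ and $G_k\ge0$, with $G_k\to0$ in $L^1(\Omega)$, such that for a.e.\ $x\in\Omega$ and $i=0,1$,
\begin{equation}\label{gap}
(y-z^i)\cdot\nabla u_k\le\beta\big(h(y)-h(z^i)\big)+G_k\qquad\text{for all }y\in Z\text{ with }|y|\le R_k(x).
\end{equation}
\end{lemma}

\begin{proof}
The set $\mathcal Z_k$ of measurable $z':\Omega\to Z$ with $|z'|\le R_k$ is convex and weakly compact in $L^1$, and $\mathcal E$ is weakly lower semicontinuous. Therefore
\[
\{(\div(z'\alpha),s):z'\in\mathcal Z_k,\ s\ge\mathcal E(z')\}
\]
is convex and weak-$*$ closed in $\mathcal D'(U)\times\R$. If $m$ is the minimal cost, this set contains $(g,m)$ but not $(g,m-1/k)$. A functional separating the latter point strictly from the set thus has a non-zero coefficient of $s$. After normalization we obtain $u_k\in C_c^\infty(U)$ with
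\[
\mathcal E(z')-\int z'\cdot\nabla u_k\dd\alpha\ \ge\ m-\frac1k+\int gu_k\dd x\ =\ \mathcal E(z^i)-\int z^i\cdot\nabla u_k\dd\alpha-\frac1k
\]
for all $z'\in\mathcal Z_k$. Let $G^i_k(x)\ge0$ be the maximum of $(y-z^i)\cdot\nabla u_k-\beta(h(y)-h(z^i))$ over $y\in Z$ with $|y|\le R_k(x)$. Taking for $z'$ a measurable maximizer gives $\int G_k^i\dd\alpha\le1/k$. Put $G_k=G_k^0+G_k^1$.
\end{proof}

By \eqref{mid}, inequality \eqref{gap} also holds with $z$ in place of $z^i$. Choosing $y=z^{1-i}$ in \eqref{gap} gives
\begin{equation}\label{along}
|w\cdot\nabla u_k-\beta\kappa|\le G_k .
\end{equation}

The sequence $\{u_k\}$ need not be bounded. The next lemma provides compactness wherever the bound is inactive on average. Recall that $c$ is a \emph{median} of $v$ on a ball $B$ if $\{v\ge c\}$ and $\{v\le c\}$ each fill at least half of $B$.

\begin{lemma}\label{blow}
Let $B$ be a ball, $z_n\in L^1(B;Z)$, and let $v_n\in C^1(\overline B)$ have median $0$. Suppose that, a.e.\ in $B$,
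\begin{equation}\label{gapn}
(y-z_n)\cdot\nabla v_n\le\beta_n\big(h(y)-h(z_n)\big)+\gamma_n\qquad\text{for all }y\in Z\text{ with }|y|\le n,
\end{equation}
and that the following hold.
\begin{itemize}
\item[(a)] $\beta_n\to\bar\beta$ and $a_n\to\bar a$ in $L^\infty(B)$, where $\bar\beta>0$ is constant and $\operatorname{ess\,inf}\bar a>0$.
\item[(b)] $0\le\gamma_n\to0$ and $\div(a_nz_n)\to0$ in $L^1(B)$.
\item[(c)] $z_n\rightharpoonup\bar z$ and $h(z_n)\rightharpoonup\bar h$ in $L^1(B)$, and $\bar z$ takes values in a compact subset of the interior of $Z$.
\end{itemize}
Then a subsequence of $\{v_n\}$ converges a.e.\ to a Lipschitz function $v$, and
\[
\bar h=h(\bar z),\qquad\nabla v\in\bar\beta\,\partial h(\bar z)\qquad\text{a.e.\ in }B.
\]
\end{lemma}

\begin{proof}
Maximizing over unit vectors $y$ in \eqref{gapn} gives $|\nabla v_n|\le z_n\cdot\nabla v_n+C+\gamma_n$. Let $0\le\eta\in C_c^1(B)$, and let $T$ be bounded and Lipschitz with $0\le T'\le1$. We multiply by $\eta a_nT'(v_n)$ and integrate by parts:
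\begin{equation}\label{cacc}
\int\eta a_n|\nabla T(v_n)|\le\|T\|_\infty\int|\div(\eta a_nz_n)|+\int\eta a_n(C+\gamma_n).
\end{equation}
Apply this to the truncations $T_M$ at the levels $\pm M$, $M\in\mathbb N$. By compactness in $BV_{\rm loc}$, a subsequence of $\{v_n\}$ converges a.e.\ to some $v:B\to[-\infty,\infty]$.

The fields $V_n:=\bar a\bar z-a_nz_n$ tend to zero weakly in $L^1$, and $\div V_n\to0$ in $L^1$ since $\div(\bar a\bar z)=0$. By equi-integrability and Egorov's theorem,
\begin{equation}\label{cc}
\int\eta V_n\cdot\nabla T_M(v_n)=-\int T_M(v_n)\,(V_n\cdot\nabla\eta+\eta\div V_n)\to0 .
\end{equation}
By (a) and (c), there is $\rho>0$ such that $y_n:=(\bar a\bar z+q)/a_n$ is admissible in \eqref{gapn} for all $q\in\R^N$ with $|q|\le\rho$ and all large $n$. We multiply that inequality by $\eta a_n1_{\{|v_n|<M\}}$ and use \eqref{cc} to obtain
\begin{equation}\label{lim}
-\int T_M(v)\,q\cdot\nabla\eta\le\liminf_n\int_{\{|v_n|<M\}}\eta a_n\beta_n\big(h(y_n)-h(z_n)\big).
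\end{equation}
As $h\ge0$, the right side is at most $C\int\eta$, with $C$ independent of $M$ and $q$. Hence $T_M(v)$ is Lipschitz with constant $C/\rho$. It has median $0$, so it vanishes somewhere in $B$. For $M>C\operatorname{diam}(B)/\rho$ we conclude that $|v|<M$, that $v$ is Lipschitz, and that $1_{\{|v_n|<M\}}\to1$ a.e. Now \eqref{lim} yields
\[
q\cdot\nabla v\le\bar a\bar\beta\big(h(\bar z+q/\bar a)-\bar h\big)\qquad\text{a.e., for all }|q|\le\rho .
\]
The choice $q=0$ gives $\bar h\le h(\bar z)$, and the reverse inequality follows from convexity. The display then says that $\nabla v\in\bar\beta\,\partial h(\bar z)$.
\end{proof}

We apply this lemma to \emph{rescalings} of the form
\begin{equation}\label{resc}
z_n(y)=z(x_n+r_ny),\qquad v_n(y)=\frac{u_{k_n}(x_n+r_ny)-c_n}{r_n},
\end{equation}
where $x_n\to x_0$, $r_n\to0$, and $c_n$ is a median. Inequality \eqref{gapn} holds with $\gamma_n\to0$ and $\bar\beta=\beta(x_0)$ whenever $k_n\ge n$ is so large that $r_n^{-N}\|G_{k_n}\|_{L^1}\to0$. Except in Theorem \ref{mesh}, we take $a_n=1$.

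Let $\nabla^tu$ denote the vector with components $(u(\cdot+t\mathbf e_l)-u)/t$.

\begin{lemma}\label{xi}
After passing to a subsequence of $\{u_k\}$, there is a measurable $\xi:E\to\R^N$ with the following properties.
\begin{itemize}
\item[(a)] $z^0,z^1\in F(\xi/\beta)$ a.e.\ in $E$. In particular, $\xi\ne0$ and $w\cdot\xi=\beta\kappa$ a.e.\ in $E$.
\item[(b)] For a.e.\ $x\in E$, the limit $\lim_k\nabla^{1/j}u_k(x)$ exists in $[-\infty,\infty]^N$ whenever $1/j<\operatorname{dist}(x,\partial\Omega)$, and it tends to $\xi(x)$ as $j\to\infty$.
\item[(c)] If $u_k\to0$ in measure on $E$, then $|E|=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Enumerate the balls $B_m\Subset\Omega$ with rational center and radius, and let $c_k^m$ be a median of $u_k$ on $B_m$. By \eqref{divz} and the computation leading to \eqref{cacc}, the functions $\arctan(u_k-c_k^m)$ are bounded in $W^{1,1}_{\rm loc}(\Omega)$. Along a diagonal subsequence we thus have, for every $m$,
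\[
u_k-c_k^m\to u^m\in[-\infty,\infty]\quad\text{a.e.\ in }\Omega,\qquad\arctan u^m\in BV_{\rm loc}(\Omega).
\]
Let $A_m:=\{|u^m|<\infty\}$. Call $x_0\in E$ \emph{good} if it is a Lebesgue point of $z$, $h(z)$ and $\div z$. For a good point and balls $B_{r_n}(x_n)\ni x_0$, Lemma \ref{blow} applies to \eqref{resc} on the unit ball, with $\bar z=z(x_0)$.

We claim that the sets $A_m$ cover almost all of $E$. Otherwise, choose a good density point $x_0$ of $E\setminus\bigcup_mA_m$, and take the balls $B_{r_n}(x_n)$ and their medians from our list. On $E\setminus\bigcup_mA_m$ we have $|u_k-c^m_k|\to\infty$ a.e.\ for every $m$. We can therefore choose $k_n$ so large that $|v_n|>n$ on half of the unit ball for all large $n$. This contradicts Lemma \ref{blow}.

By fact (1), applied to $\arctan u^m$, the function $u^m$ has an approximate gradient a.e.\ in $A_m$. Let $\xi(x)$ be this gradient for the first $m$ with $x\in A_m$. Then (b) follows from the same fact.

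For (a), take a good $x_0$ at which $\xi(x_0)$ is defined, and let $x_n=x_0$. If $k_n$ is large enough, then $v_n$ converges in measure to $y\mapsto\xi(x_0)\cdot y$ after subtraction of constants. Lemma \ref{blow} gives $\xi/\beta\in\partial h(z)$ at $x_0$. By \eqref{mid}, the corresponding supporting plane also touches the graph of $h$ at $z^0$ and $z^1$. This proves (a), since $F(0)=\{0\}$.

Finally, if $u_k\to0$ in measure on $E$, then each $u^m$ is a.e.\ constant on $E\cap A_m$. Hence $\xi=0$ a.e.\ in $E$, and (a) gives (c).
\end{proof}

\section{Differences of minimal flows and uniqueness}\label{sec:uniq}

We keep the notation of Section \ref{sec:pot}. We first derive a transport equation for $w$ in $\Omega$, and then extend it across $\partial\Omega\cap U$.

\subsection{Interior results}
The following chain rule uses neither (H1) nor (H2).

\begin{proposition}\label{chain}
For every $\phi=\phi(x,\zeta)$ in $C_c^1(\Omega\times\R^N)$,
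\begin{equation}\label{chaineq}
\int_E\big[w\cdot\nabla_x\phi(x,\xi)+\kappa\,\nabla\beta\cdot\nabla_\zeta\phi(x,\xi)\big]\dd\alpha=0 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $0\le\eta\in C_c^1(\Omega)$ with $|\partial_{\zeta_l}\phi(x,\zeta)|\le\eta(x)/(1+\zeta_l^2)$ for all $l$. Fix $l$, let $t=1/j<\operatorname{dist}(\operatorname{supp}\eta,\partial\Omega)$, and let $k\ge j$. A tilde denotes evaluation at $x+t\mathbf e_l$. Set $q_l:=(\tilde u_k-u_k)/t$, $b_l:=(\tilde\beta-\beta)/t$ and $\gamma:=(G_k+\tilde G_k)/t$.

We add \eqref{gap} for $z^{i'}$ at $x$, with $y=\tilde z^i$, to \eqref{gap} for $z^i$ at $x+t\mathbf e_l$, with $y=z^{i'}(x)$. Both choices are admissible by the definition of $R_k$. The result is
\begin{equation}\label{mono}
(\tilde z^i-z^{i'})\cdot\nabla q_l-b_l\big(h(\tilde z^i)-h(z^{i'})\big)+\gamma\ge0\qquad\text{a.e.\ on }\operatorname{supp}\eta .
\end{equation}
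Let $Y^i\ge0$ be the left side for $i'=i$, and let $X_l:=w\cdot\nabla q_l-b_l\kappa$. The two cases $i'\ne i$ of \eqref{mono} read $Y^0-X_l\ge0$ and $Y^1+X_l\ge0$. Therefore
\[
|X_l|\le Y^0+Y^1 .
\]
Since $\nabla q_l/(1+q_l^2)=\nabla\arctan q_l$, an integration by parts gives
\[
\int\frac{\eta\,Y^i}{1+q_l^2}\le\frac\pi2\int\big|\div\big(\eta(\tilde z^i-z^i)\big)\big|+C\int\eta\,|h(\tilde z^i)-h(z^i)|+\int\eta\gamma .
\]
For fixed $t$, the last term tends to zero as $k\to\infty$. The first two terms do not depend on $k$. They tend to zero with $t$, because $z^i$, $\div z^i$ and $h(z^i)$ are integrable and translations are continuous in $L^1$. Thus
\begin{equation}\label{small}
\lim_{j\to\infty}\limsup_{k\to\infty}\int\frac{\eta\,|X_l|}{1+q_l^2}=0 .
\end{equation}
Now test $\div(w\alpha)=0$ with $\phi(x,\nabla^tu_k(x))\in C_c^1(\Omega)$:
\[
\int_E\Big[w\cdot\nabla_x\phi+\sum_l(b_l\kappa+X_l)\,\partial_{\zeta_l}\phi\Big]\dd\alpha=0,
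\]
where the derivatives of $\phi$ are evaluated at $(x,\nabla^tu_k)$. Let $k\to\infty$ and then $j\to\infty$. The terms with $X_l$ disappear by \eqref{small}. The others converge by Lemma \ref{xi}(b) and dominated convergence.
\end{proof}

From now on assume (H1) or (H2). By Lemma \ref{xi}(a), $\xi$ determines the direction of $w$ up to sign. Under (H1), an \emph{orientation} is any map $\tau:E\to\Sp$ that is parallel to $w$ and is a Borel function of $\xi$. Under (H2), the only orientation we use is $\tau=\xi/|\xi|$. Write $aw=\theta\tau$, with $\theta=0$ and $\tau$ constant outside $E$, and define a signed measure $\chi$ on $\R^N\times\Sp$ by
\begin{equation}\label{chi}
\int\varphi\dd\chi:=\int_\Omega\varphi(x,\tau(x))\,\theta(x)\dd x .
\end{equation}
As $\chi$ is carried by a graph, $|\chi|$ is given by the same formula with $|\theta|$ in place of $\theta$.

\begin{corollary}\label{interior}
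For every orientation, $\chi$ is stationary in $\Omega$.
\end{corollary}

\begin{proof}
Assume (H1), and let $\eta\in C_c^1(\Omega)$. By \eqref{chaineq}, the image under $\xi$ of the measure $(w\cdot\nabla\eta)\alpha$ vanishes. Hence $\int\psi(\tau)\,w\cdot\nabla\eta\dd\alpha=0$ for all bounded Borel $\psi$, as required.

Under (H2), Lemma \ref{xi}(a) gives $a\kappa=\theta|\xi|/\beta$. Given $\varphi\in C^1_c(\Omega\times\Sp)$, insert
\[
\phi(x,\zeta)=\varphi(x,\zeta/|\zeta|)\,\varrho(\varepsilon\log|\zeta|)
\]
into \eqref{chaineq}, where $\varrho\in C_c^1(\R)$ and $\varrho(0)=1$. As $\varepsilon\to0$, the function $|\zeta|\nabla_\zeta\phi$ stays bounded and tends to $\nabla_e\varphi$ for $\zeta\neq0$. The limit of \eqref{chaineq} is $\int\mathcal X\varphi\dd\chi=0$.
\end{proof}

\subsection{Boundary results}
A vanishing normal trace does not by itself keep the lines of $w$ away from $\Gamma$, since lines of different directions could cancel there. We show that minimality excludes this. In the next two lemmas we assume (C), so that $\theta$ is bounded.

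A \emph{blow-up} of $\chi$ at $x_0\in\partial\Omega$ is a local weak-$*$ limit of the measures \eqref{chi} built from $(\theta,\tau)(x_0+r_ny)$, with $r_n\to0$. It has the form $\mathrm dy\otimes\bar\chi_y$, where the $\bar\chi_y$ are signed measures on $\Sp$ of norm at most $\|\theta\|_\infty$. Let $\vec n$ be the outer normal at $x_0$, and $H:=\{y\cdot\vec n<0\}$.

\begin{lemma}\label{trace}
Let $\chi$ be any measure of the form \eqref{chi}, with $\theta$ bounded, that is stationary in $\Omega$. For $\Hn$-a.e.\ $x_0\in\partial\Omega$ there is a signed measure $\ell_{x_0}$ on $\Sp$ such that every blow-up at $x_0$ satisfies
\begin{equation}\label{ell}
(e\cdot\vec n)\,\bar\chi_y=\ell_{x_0}\qquad\text{for a.e.\ }y\in H.
\end{equation}
Moreover, for all $\eta\in C_c^1(\R^N)$ and all polynomials $\psi$,
\begin{equation}\label{GG}
\int\mathcal X(\eta\psi)\dd\chi=\int_{\partial\Omega}\eta(x)\,\ell_x(\psi)\dd\Hn(x).
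\end{equation}
\end{lemma}

\begin{proof}
By stationarity, the bounded field $\psi(\tau)\theta\tau$ has the bounded divergence $\theta\,\nabla\log\beta\cdot\nabla_e\psi(\tau)$. Let $\ell_x(\psi)$ be its normal trace, first for monomials and then by linearity. Fact (2) gives \eqref{GG}.

For a.e.\ $x_0$, the boundary is differentiable at $x_0$, and $x_0$ is a Lebesgue point of the normal and of all these traces. Fix such a point and write $\ell=\ell_{x_0}$. We rescale \eqref{GG} and divide by $r_n^{N-1}$. The term with $\nabla\log\beta$ is $O(r_n)$, so in the limit
\begin{equation}\label{half}
\int_H\int_\Sp e\cdot\nabla_y\varphi\dd\bar\chi_y\dd y=\int_{\partial H}\ell\big(\varphi(y,\cdot)\big)\dd\Hn(y)
\end{equation}
for $\varphi=\eta\psi$. Take $\eta(y)=\eta_1(y'/R)\eta_2(y\cdot\vec n)$, where $y'$ is the tangential variable, $\int\eta_1=1$ and $\eta_2(0)=1$. Dividing by $R^{N-1}$ and letting $R\to\infty$, we obtain
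\[
|\ell(\psi)|\le C\max_{e\in\Sp}|\psi(e)\,e\cdot\vec n| .
\]
Thus $\ell$ is a measure and does not charge the equator $\{e\cdot\vec n=0\}$. By density, \eqref{half} holds for all $\varphi\in C_c^1(\R^N\times\Sp)$.

Let $\eta\in C_c^1(H)$, and let $\psi\in C^1(\Sp)$ have compact support in $\{\pm e\cdot\vec n>0\}$. The function
\[
\varphi(y,e)=\psi(e)\,|e\cdot\vec n|\int_0^\infty\eta(y\mp se)\dd s
\]
has bounded support in $\overline H\times\Sp$, so it may be used in \eqref{half}. It satisfies $e\cdot\nabla_y\varphi=(e\cdot\vec n)\psi\eta$ and $\int_{\partial H}\varphi\dd\Hn=\psi(e)\int_H\eta$. This proves \eqref{ell} off the equator. On the equator both sides vanish.
\end{proof}

We return to the measure $\chi$ associated with $z^1-z^0$.

\begin{lemma}\label{onedir}
For $\Hn$-a.e.\ $x_0\in\partial\Omega$, the measure $\ell_{x_0}$ is concentrated on a pair $\{e_0,-e_0\}$. Under $\mathrm{(H2)}$ it is concentrated on a single point.
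\end{lemma}

\begin{proof}
By fact (3) we may assume that $r^{1-N}\int_{B_r(x_0)\cap\Omega}|\div z|\to0$. We may also assume that $\ell_{x_0}\ne0$. Choose $r_n\to0$ such that the bounded functions $(z^0,z^1,\theta,\tau)(x_0+r_ny)$ generate a Young measure $\Lambda_y$, whose variables we denote by the same letters. The corresponding blow-up is given by $\bar\chi_y(\psi)=\int\theta\psi(\tau)\dd\Lambda_y$. The closed conditions
\begin{equation}\label{closed}
z^1-z^0\in\R\tau,\qquad|\theta|\le\|a\|_\infty|z^1-z^0|,\qquad\text{and under (H2)}\quad\theta\,(z^i-|z^i|\tau)=0
\end{equation}
hold a.e.\ in $\Omega$, and hence $\Lambda_y$-a.e.

Let $\bar z(y):=\int\frac12(z^0+z^1)\dd\Lambda_y$ and $\delta:=\|\ell_{x_0}\|/\|a\|_\infty>0$. By \eqref{ell}, \eqref{closed} and the inequality $|z|^2\le1-|w|^2/4$,
\begin{equation}\label{slack}
\int|z^1-z^0|\dd\Lambda_y\ge\delta,\qquad|\bar z(y)|^2\le1-\delta^2/4\qquad\text{for a.e.\ }y\in H .
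\end{equation}
Therefore Lemma \ref{blow} applies to \eqref{resc}, with $x_n=x_0$, on every ball $B\Subset H$. Together with \eqref{mid} it gives
\[
\int\tfrac12\big(h(z^0)+h(z^1)\big)\dd\Lambda_y=h(\bar z(y))\qquad\text{for a.e.\ }y\in H.
\]
This is equality in Jensen's inequality. For $\zeta\in\partial h(\bar z(y))$ it forces $z^0,z^1\in F(\zeta)$ $\Lambda_y$-a.e. The face $F(\zeta)$ lies in a line, say with direction $e_0$. By \eqref{closed}, $\tau=\pm e_0$ wherever $\theta\ne0$. Under (H2), $F(\zeta)\subset[0,\infty)\zeta$, and the last condition in \eqref{closed} gives $\tau=\zeta/|\zeta|$ wherever $\theta\ne0$. The assertion follows from \eqref{ell}.
\end{proof}

\begin{proposition}\label{wall}
For every orientation, $\chi$ is stationary in $U$.
\end{proposition}

\begin{proof}
In case (F) we have $U=\R^N\setminus\partial\Omega$, so this is Corollary \ref{interior}. Assume (C). Since $\div(w\alpha)=0$ in $U$, formula \eqref{GG} with $\psi=1$ gives $\ell_x(\Sp)=0$ a.e.\ on $\partial\Omega\cap U$. Under (H2), Lemma \ref{onedir} then gives $\ell_x=0$ there, and \eqref{GG} completes the proof.

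Under (H1), Lemma \ref{onedir} gives $\ell_x(\psi)=0$ a.e.\ on $\partial\Omega\cap U$ for even $\psi$. Hence
\begin{equation}\label{even}
\int\psi(\tau)\,w\cdot\nabla\eta\dd\alpha=0\qquad\text{for all }\eta\in C_c^1(U),
\end{equation}
first for even polynomials and then for all even bounded Borel functions $\psi$. Fix a Borel set $\Sp_+\subset\Sp$ containing exactly one point of each antipodal pair. Let $\chi'$ be the measure given by the orientation with values in $\Sp_+$. Every Borel function on $\Sp_+$ has an even Borel extension, so \eqref{even} shows that $\chi'$ is stationary in $U$. By Lemma \ref{abs}, so is $|\chi'|$.

We apply Lemma \ref{trace} to $|\chi'|$. At a.e.\ $x_0\in\partial\Omega\cap U$, all its blow-ups are concentrated on the equator, that is,
\[
r^{-N}\int_{B_r(x_0)\cap\Omega}|w\cdot\vec n(x_0)|\dd\alpha\to0 .
\]
This statement does not involve the orientation. By \eqref{ell} it implies $\ell_{x_0}=0$ for every orientation, and we conclude by \eqref{GG}.
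\end{proof}

\subsection{Uniqueness results}
We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$, $\Gamma$, $h$, $\beta$ and $\alpha$ be as in Section \ref{sec:not}. Assume $\mathrm{(C)}$ or $\mathrm{(F)}$, and assume $\mathrm{(H1)}$ or $\mathrm{(H2)}$. Then \eqref{B} has at most one solution for every $g\in L^1(\Omega)$. In case $\mathrm{(C)}$ it has exactly one whenever an admissible flow exists.
\end{theorem}

\begin{proof}
Existence in case (C) follows from weak-$*$ compactness. Let $z^0,z^1$ be solutions, and choose an orientation with $\sigma:=\tau\cdot\xi\ge0$. By Proposition \ref{wall} and Lemma \ref{abs}, $|\chi|$ is stationary in $U$. By \eqref{along} and Lemma \ref{xi}(a),
\begin{equation}\label{slope}
\int_E|\theta|\,|\tau\cdot\nabla u_k-\sigma|\dd x\to0 .
\end{equation}
The test function $\varphi(x,e)=u_k(x)$ gives $\int|\theta|\,\tau\cdot\nabla u_k=0$. Hence $\int_E|\theta|\sigma=0$, and $\sigma=0$ a.e.\ in $E$. Under (H2) we have $\sigma=|\xi|>0$, so $|E|=0$.

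Under (H1), test with $\varphi(x,e)=(x\cdot e)\,T(u_k(x))$, where $T(s)=s^2/(1+s^2)$. Since $\sigma=0$, \eqref{slope} gives
\[
\int_E|\theta|\,T(u_k)\dd x=-\int_E|\theta|\,(x\cdot\tau)\,T'(u_k)\,\tau\cdot\nabla u_k\dd x\to0 .
\]
Thus $u_k\to0$ in measure on $E$, and $|E|=0$ by Lemma \ref{xi}(c).
\end{proof}

The bounds that motivate \cite{CR} come from finite element meshes, where densities may jump. For the Euclidean cost such jumps are allowed.

\begin{theorem}\label{mesh}
Let $Z$ be the closed unit ball and $h=|\cdot|$, and let $\Omega$, $\Gamma$, $\beta$ be as in Section \ref{sec:not}. Suppose that $\Omega$ is, up to a null set, a finite disjoint union of open convex polytopes, on each of which $a$ is Lipschitz and bounded away from zero. Then \eqref{B} has at most one solution for every $g\in L^1(\Omega)$.
\end{theorem}

\begin{proof}
Lemma \ref{dual} uses no regularity of $a$. The arguments from Lemma \ref{xi} to Lemma \ref{onedir} are local and apply in each cell. By the proof of Theorem \ref{main}, it suffices to show that $\chi$ is stationary in $U$. We sum \eqref{GG} over the cells. The terms on $\partial\Omega\cap U$ vanish as in Proposition \ref{wall}.

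Near $\Hn$-a.e.\ point $x_0\in\Omega$ of a cell boundary there are exactly two cells, separated by a hyperplane with normal $\vec n$. By Lemma \ref{onedir}, their trace measures are $c^\pm\delta_{e^\pm}$, and $c^++c^-=0$ because $\div(w\alpha)=0$. We must show that $e^+=e^-$ if $c^\pm\ne0$.

Blow up on both sides along the same radii. By \eqref{slack} and the proof of Lemma \ref{onedir}, on the respective half-spaces $\bar z=|\bar z|e^\pm$, where $|\bar z|$ is bounded away from $0$ and from $1$. Also $e^\pm\cdot\vec n\ne0$, by \eqref{ell}. The functions $a_n(y)=a(x_0+r_ny)$ converge in $L^\infty_{\rm loc}$ to a function $\bar a$ that is constant on each side. By fact (3) we may assume that $\div(a_nz_n)=r_ng(x_0+r_n\cdot)\to0$ in $L^1_{\rm loc}$.

Lemma \ref{blow}, on the unit ball, now gives a Lipschitz function whose gradient is $\beta(x_0)e^\pm$ on the two sides. Hence $e^+$ and $e^-$ have the same tangential part. The field $\bar a\bar z$ is bounded and divergence free on $\R^N$. Testing it with $\eta_1(y'/R)(1-|y\cdot\vec n|)_+$, where $\eta_1\ge0$, and letting $R\to\infty$ shows that $e^+\cdot\vec n$ and $e^-\cdot\vec n$ have the same sign. Since $e^\pm$ are unit vectors, they coincide.
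\end{proof}

\subsection{Non-uniqueness}
The condition on $h$ in (H1) cannot be weakened.

\begin{theorem}\label{converse}
Let $Z$ be the closed unit ball or $\R^N$, and let $h$ as in Section \ref{sec:not} be affine on a triangle in $Z$. Then there are a bounded convex domain $\Omega$ and $g\in L^\infty(\Omega)$ such that \eqref{B}, with $\Gamma=\emptyset$ and $a=\beta=1$, has infinitely many solutions.
\end{theorem}

\begin{proof}
Let $\zeta_0$ be a subgradient of $h$ at the barycenter of the triangle. The face $F(\zeta_0)$ contains the triangle, so its direction space $\Pi$ has dimension at least two. Let $P$ be the orthogonal projection onto $\Pi^\perp$, and define for $\varepsilon\ge0$
\[
h^*_Z(\zeta):=\sup_{y\in Z}\big(\zeta\cdot y-h(y)\big),\qquad K_\varepsilon(\zeta):=\sqrt{\varepsilon^2+|P(\zeta-\zeta_0)|^2}.
\]
Note that $\partial h_Z^*(\zeta_0)=F(\zeta_0)$. Let $u_\varepsilon$ be the convex conjugate of $h_Z^*+K_\varepsilon+\frac12|\cdot|^2$. By strong convexity, $\xi_\varepsilon:=\nabla u_\varepsilon$ is $1$-Lipschitz and $\xi_\varepsilon\to\xi_0$ uniformly. For $\varepsilon>0$, the Lipschitz field
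\[
z_\varepsilon(x):=x-\xi_\varepsilon(x)-\nabla K_\varepsilon(\xi_\varepsilon(x))
\]
satisfies $z_\varepsilon\in\partial h^*_Z(\xi_\varepsilon)$. Almost everywhere $Dz_\varepsilon=I-MQ$, where $M=I+D^2K_\varepsilon(\xi_\varepsilon)$ and $Q=D^2u_\varepsilon\ge0$. Monotonicity of $\partial h_Z^*$ gives $Q-QMQ\ge0$, so $0\le Q^{1/2}MQ^{1/2}\le I$. Taking traces, we find $0\le\div z_\varepsilon\le N$.

The fields $z_\varepsilon$ are locally uniformly bounded. Let $z$ be a local weak-$*$ limit as $\varepsilon\to0$. Using lower semicontinuity in Fenchel's equality, we obtain
\[
0\le\div z\le N,\qquad z\in\partial h_Z^*(\nabla u_0),\qquad x-\nabla u_0-z\in\Pi^\perp\qquad\text{a.e.}
\]
Consider the open set $O:=\zeta_0+\operatorname{ri}F(\zeta_0)+\{q\in\Pi^\perp:|q|<1\}$, where $\operatorname{ri}$ is the relative interior. On $O$ we have $\nabla u_0=\zeta_0$. The last two conditions then determine $z$ on $O$: it is affine, with values in $\operatorname{ri}F(\zeta_0)$.

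Since $h$ grows at least linearly, $h_Z^*$ is finite near $0$, and so $u_0$ is coercive. Choose $c$ so large that $\Omega:=\{u_0<c\}$ meets $O$, and let $g:=\div z$. As $u_0-c$ vanishes on $\partial\Omega$, every admissible $z'$ satisfies
\[
\int_\Omega\big(h(z')-h(z)\big)\dd x\ge\int_\Omega\nabla u_0\cdot(z'-z)\dd x=0 .
\]
Choose orthonormal coordinates whose first two axes lie in $\Pi$. Equality holds for $z'=z+s(\partial_2\eta,-\partial_1\eta,0,\dots,0)$ whenever $\eta\in C_c^\infty(O\cap\Omega)$ and $|s|$ is small.
\end{proof}

The next examples, both with $h=|\cdot|$, $\beta=1$ and $|\mu|\le\alpha$, show that some assumptions on $g$ and $\alpha$ are needed.

\begin{example}
The source cannot be an arbitrary measure. Let $\Omega=(-1,1)\times(0,1)$, let $\Gamma$ consist of the two horizontal sides, and let $\alpha=\mathcal L^2$. For $s\in[0,1]$, the field $(s-1_{\{x_1<0\}})\mathbf e_1$ has cost $1$, and its divergence is the length measure on $\{x_1=0\}$. Testing with $1-|x_1|$ shows that all these fields are minimal.
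\end{example}

\begin{example}
The bound cannot be an arbitrary measure. In $\Omega=(-4,4)^2$ let $Q_-=(-3,-2)\times(0,1)$, $Q_+=(2,3)\times(0,1)$, and
\[
\Sigma=\{1\le|x_1|\le3,\ x_2=0\}\cup\{|x_1|+|x_2|=1\}.
\]
Let $\alpha$ be area on $Q_-\cup Q_+$ plus length on $\Sigma$, and let $g=1_{Q_-}-1_{Q_+}$. An admissible flow runs down through $Q_-$, along $\Sigma$, and up through $Q_+$. Every admissible flow carries constant amounts $s$ and $1-s$, with $s\in[0,1]$, along the upper and lower halves of the central square. Changing $s$ in $[0,1]$ affects neither admissibility nor the cost, so the minimizer is not unique.
\end{example}

\section{Application to optimization problems}\label{sec:app}

We write $\mathbb P(\alpha,f)$ for problem \eqref{P}, with $1<p<\infty$ and $f\in L^p(\Omega)$. It has a solution for every finite measure $\alpha\ge0$ on $\Omega$ \cite[Theorem 5.1]{CR}.

\begin{theorem}\label{uniqueP}
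Let $\Omega$, $\Gamma$, $\beta$ be as in Section \ref{sec:not}, and let $\alpha=a\mathcal L^N$ with $a$ bounded above and away from zero. If $a\in W^{1,1}(\Omega)$, or if $a$ is piecewise Lipschitz as in Theorem \ref{mesh}, then $\mathbb P(\alpha,f)$ has exactly one solution $\mu^*$.
\end{theorem}

\begin{proof}
By strict convexity, two solutions have the same divergence $g$. Both then solve \eqref{B} with $h=|\cdot|$, and Theorem \ref{main} or Theorem \ref{mesh} applies.
\end{proof}

For such $\alpha$ and $\beta$, uniqueness removes the passage to a subsequence in \cite[Theorem 5.2]{CR}. The perturbed bounds may be arbitrary finite measures. Narrow convergence means convergence against bounded continuous functions on $\Omega$.

\begin{corollary}
In the setting of Theorem \ref{uniqueP}, let $\alpha_n\to\alpha$ narrowly and $f_n\to f$ in $L^p(\Omega)$. Suppose that there are $\tilde\mu_n$, admissible for $\mathbb P(\alpha_n,f_n)$, with
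\[
\div\tilde\mu_n\to\div\mu^*\ \text{ in }L^p(\Omega),\qquad\limsup_n\int\beta\dd|\tilde\mu_n|\le\int\beta\dd|\mu^*| .
\]
Then every sequence of solutions $\mu_n$ of $\mathbb P(\alpha_n,f_n)$ satisfies $\mu_n\to\mu^*$ and $|\mu_n|\to|\mu^*|$ narrowly, and $\div\mu_n\to\div\mu^*$ strongly in $L^p(\Omega)$.
\end{corollary}

If $\alpha_n\ge(1-\varepsilon_n)\alpha$ with $\varepsilon_n\to0$, one can take $\tilde\mu_n=(1-\varepsilon_n)\mu^*$. This includes the perturbations considered in \cite[Theorem 5.2]{CR}.

\begin{proof}
The measures $\alpha_n$ are bounded and tight by Prokhorov's theorem, and $\div\mu_n$ is bounded in $L^p$. Hence every subsequence has a further subsequence along which $\mu_n\to\mu$ and $|\mu_n|\to\lambda$ narrowly, $\div\mu_n\rightharpoonup\div\mu$ in $L^p$, and $\|\div\mu_n-f_n\|_{L^p}$ converges. Then $|\mu|\le\lambda\le\alpha$ and \eqref{bc} passes to the limit, so $\mu$ is admissible. Comparison of $\mu_n$ with $\tilde\mu_n$ gives
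\[
\mathcal J(\mu^*)\le\mathcal J(\mu)\le\frac1p\lim_n\|\div\mu_n-f_n\|_{L^p}^p+\int\beta\dd\lambda\le\mathcal J(\mu^*).
\]
Thus $\mu=\mu^*$ by Theorem \ref{uniqueP}, $\lambda=|\mu^*|$, and $\|\div\mu_n-f_n\|_{L^p}\to\|\div\mu^*-f\|_{L^p}$. Uniform convexity of $L^p$ gives strong convergence of the divergences. The limits do not depend on the subsequence.
\end{proof}

Our last application is to mass optimization with a convex cost, studied by Buttazzo, Gelli and Lu\v{c}i\'c \cite{BGL}. A linear cost on an interval gives the penalized form of the problem of C\'ea and Malanowski \cite{CM}. For regularity and related uniqueness results in the two-phase problem, under additional assumptions on the data, see Casado-D\'iaz \cite{CD}. For a conductivity $s\ge0$, the compliance is
\[
\mathcal C(s):=\sup_{u\in C_c^\infty(\Omega)}\int_\Omega\big(2fu-s|\nabla u|^2\big)\dd x .
\]

\begin{corollary}
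Let $f\in L^2(\Omega)$ and $0\le s_0<s_1<\infty$, and let $c:[s_0,s_1]\to\R$ be continuous, convex and strictly increasing. Then $\mathcal C(s)+\int_\Omega c(s)\dd x$ has exactly one minimizer among measurable functions $s:\Omega\to[s_0,s_1]$.
\end{corollary}

\begin{proof}
By the Riesz representation theorem, $\mathcal C(s)$ is the minimum of $\int|z|^2/s$ over $z\in L^2(\Omega)^N$ with $-\div z=f$, where $0/0=0$. Define
\[
h(y):=\min_{s_0\le s\le s_1}\big(|y|^2/s+c(s)\big)-c(s_0).
\]
The minimum is attained at a single value $s(y)$. The function $h$ is convex and radial, $h(0)=0$, and $|y|^2/s_1\le h(y)\le|y|^2/s_1+C$. Exchanging the two minimizations shows that the optimal conductivities are exactly the functions $s(z)$, where $z$ minimizes $\int h(z)$ subject to $-\div z=f$. Such a field exists by coercivity in $L^2$. It is unique by Theorem \ref{main} with (F) and (H2).
\end{proof}

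\section{Conclusion}

For Sobolev capacities bounded above and away from zero, minimal flows with integrable divergences are unique for all data precisely when the convex cost has no flat triangle. With a positive $C^{1,1}$ weight, the problem of \cite{CR} has a unique solution for these capacities and for positive piecewise Lipschitz ones on a mesh. Our proofs do not cover non-radial costs with a variable weight. Without a capacity bound, they cover only integrable flows and $\Gamma=\emptyset$. We do not know whether uniqueness for \eqref{P} holds when the density of $\alpha$ is merely continuous and positive.

\end{document}
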